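# On efficiency gains for Gaussian mixtures under a nonparametric odds model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a logistic odds model, a massive biased sample can sharpen inference on a Gaussian mixture target. We determine how much of this gain survives when the log-odds are a linear function plus an unknown function whose Fourier transform is integrable against $e^{\tau|\xi|^a}$. The constants $0<a\le1$ and $\tau>0$, and a bound on the integral, are known. We obtain local minimax rates for the logits of the posterior class probabilities, with the dimension and the number of components fixed.

For two components with unequal covariances, the critical exponent $a$ is $1$, $4/5$ or $2/3$, according as the decision boundary is elliptic, parabolic or hyperbolic. Above it, an auxiliary sample of size $n$ is worth $n^{1-o(1)}$ target observations, and the full-likelihood estimator achieves this. Below it, the sample is worth only $n^{o(1)}$. For any number of components, $2/3<a<1$ and almost all covariances, there is a dichotomy: the sample is worth $n^{1-o(1)}$ unless one covariance dominates the others, in which case it does not improve the rate.

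**Keywords:** data augmentation, selection bias, Gaussian mixture, Gevrey class, minimax lower bound.

## 1. Introduction

Chen [2] studied a tiny target sample of size $n_0$, augmented by an auxiliary sample of size $n_1\gg n_0$. The auxiliary density is proportional to the target density times an unknown odds function. If the target is a Gaussian mixture and the log-odds are linear, Theorem 4 of [2] states that the full-likelihood (FL) method estimates the component covariances at the rate $n^{-1/2}$, where $n=n_0+n_1$. This is called the *full efficiency gain*.

The gain relies on the odds model. Remark 5 of [2] explains that once a feature enters that model, its coefficient in the target model reverts to the rate $n_0^{-1/2}$. A nonparametric odds model approximates every feature, so it leaves the auxiliary sample with zero efficient Fisher information. We therefore ask:

> *How much of the efficiency gain survives when the odds are only known to be smooth, and how smooth must they be?*

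### 1.1. Motivating example: crossing and nested Gaussians

Consider two bivariate mixtures,
$$
p_{\rm cross}(x)\propto e^{-(3x_1^2+x_2^2)/2}\big(1+e^{x_1^2-x_2^2}\big),\qquad
p_{\rm nest}(x)\propto e^{-(x_1^2+x_2^2)/2}\big(1+e^{-x_1^2-x_2^2}\big).
$$
We want to estimate the quadratic in the last exponent, which is the logit of the posterior class probability. Suppose that the nonlinear part of the log-odds has Fourier decay $e^{-\tau|\xi|^{4/5}}$. This allows bumps supported in any ball.

For the nested mixture, even an infinite auxiliary sample fails to identify the logit. For the crossing mixture, the auxiliary sample alone yields the squared error
$$
n^{-1}\exp\{(c+o(1))(\log n)^{5/6}\}
$$
for an explicit $c$, and no estimator does better.

The reason is that $p_{\rm cross}$ vanishes at the complex points $(R+\frac{i\pi}{4R},\,R-\frac{i\pi}{4R})$, which approach $\mathbb R^2$ as $R\to\infty$. Heuristically, odds with decay exponent $a$ are negligible above the frequency $T\asymp(\log n)^{1/a}$. At that frequency, a zero at height $1/R$ leaves a signal of size $e^{-cT/R}$, in a region of probability $e^{-cR^2}$. The best $R$ loses a factor $\exp(cT^{2/3})$, which is $n^{o(1)}$ exactly when $a>2/3$.

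### 1.2. Related work and main contributions

*Related work.* The closest results are Theorem 4 of [2] and the identification theorems for normal mixtures of Miao, Ding and Geng [9]. Both use parametric selection models. Zhang and Chen [14] allow a nonparametric target with parametric odds, and obtain efficiency at the target-sample rate. Nonparametric selection has been studied as truncation to an unknown set [6, 7], which preserves the shape of the density on that set. It has also been studied as an arbitrary bounded distortion [8], which gives logarithmic rates for a Gaussian mean. We know of no earlier minimax rates for a mixture observed through smooth nonparametric odds.

Several of our tools are classical. The exponent for analytic odds and an elliptic boundary is the three-lines exponent of stable analytic continuation [3, 11]. Approximate holomorphic extension [4] and Gaussian windows [10] are standard in analysis, and Lemma 4 is a simple version of the likelihood bounds in [12].

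*Main contributions.*

- For two components with unequal covariances, we find the critical smoothness of the odds and the local minimax rate for the logit. The parabolic and hyperbolic cases have sharp leading constants in all three regimes (Theorem 1).
- For $K$ components and $2/3<a<1$, almost every choice of covariances gives either a nearly full gain or no gain in rate. For no mixture is the exact full gain possible (Theorem 2).
- The covariances of the individual components receive no polynomial gain (Proposition 3).

## 2. Background and problem setup

Let $A=0$ mark the target sample and $A=1$ the auxiliary sample. We condition on the sample sizes, which satisfy $0\le n_0\le n_1$, and all observations are independent. The target density on $\mathbb R^d$ is
$$
p_\theta=\sum_{k=1}^K\phi_{\theta,k},\qquad \phi_{\theta,k}(x)=w_k\,\phi(x;\mu_k,\Sigma_k).
$$
The odds are $O(x)=\exp\{\alpha+\beta^Tx+h(x)\}$. By Tukey's factorization, the auxiliary density is
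$$
g_{\theta,\beta,h}(x)\propto p_\theta(x)\,e^{\beta^Tx+h(x)}.
$$

We estimate the logits $q_{\theta,k}=\log(\phi_{\theta,k}/\phi_{\theta,1})$. They are real polynomials of degree at most two, which we call *quadratics*. Write $\|D\|$ for the Euclidean norm of the coefficients of a quadratic $D$, and $\|q_\theta-q_{\theta'}\|=\max_k\|q_{\theta,k}-q_{\theta',k}\|$.

**Assumptions.** Fix known constants $0<a\le1$ and $\tau,B>0$, and put $W(t)=\tau t^a$.

- **(A1)** We have $|\beta|\le B$. The function $h$ is real, and $h(x)=\int e^{i\xi^Tx}d\sigma(\xi)$ for a complex measure $\sigma$ with
$$\|h\|_W:=\int e^{W(|\xi|)}\,d|\sigma|(\xi)\le B.$$
- **(A2)** The reference mixture $p_*=p_{\theta_*}$ has positive weights, positive definite covariances and distinct components. The parameter space $\Theta$ is a compact neighborhood of $\theta_*$. Its diameter $r_0$ is a sufficiently small constant, depending on $\theta_*,a,\tau,B$.

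Assumption (A1) describes a Gevrey class of order $1/a$. It contains a small multiple of every real trigonometric polynomial, so its span is dense in $L^2(g_{\theta,\beta,h})$. For $a=1$ its members are analytic. For $a<1$ it contains nonzero functions supported in any ball [5].

After profiling out $\alpha$, the FL estimator $(\hat\theta,\hat\beta,\hat h)$ maximizes
$$
\sum_{A_i=0}\log p_\theta(X_i)+\sum_{A_i=1}\log g_{\theta,\beta,h}(X_i)
$$
over $\Theta$ and (A1). Any measurable choice within $1$ of the supremum will do. We write $\hat q=q_{\hat\theta}$.

To measure optimality, let $\Theta_n$ be the ball around $\theta_*$ of radius $r_n=\exp\{-(\log\log n)^2\}$. We shrink the ball because a parabolic boundary is not stable under perturbation. The FL estimator does not use $\Theta_n$. The local minimax error is
$$
\mathcal E_n=\inf\Big\{\varepsilon:\ \inf_{\tilde q}\ \sup_{\theta\in\Theta_n,\ \beta,\ h}P\big(\|\tilde q-q_\theta\|>\varepsilon\big)\le\tfrac14\Big\},
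$$
where $\tilde q$ ranges over all estimators and $(\beta,h)$ over (A1).

We say that the auxiliary sample is *worth at least* $N_n$, respectively *at most* $N_n$, if
$$
\mathcal E_n^2\le\frac{C}{n_0+N_n},\qquad\text{respectively}\qquad \mathcal E_n^2\ge\frac{c}{n_0+N_n},
$$
for all large $n$ and all $n_0\le n_1$. It is *worth* $N_n$ if both hold, where any $o(1)$ terms may differ between the two bounds. The full efficiency gain corresponds to $N_n=n$.

## 3. The geometry of the efficiency gain

Let $K=2$ and $\Sigma_1\ne\Sigma_2$ at $\theta_*$. The logit is
$$
q(x)=x^T\Gamma x+2b^Tx+q(0),\qquad \Gamma=\tfrac12(\Sigma_1^{-1}-\Sigma_2^{-1}).
$$
Put $Q(x)=\frac12x^T\Sigma_1^{-1}x$. We define constants $\nu$ and $\kappa>0$ by the type of the decision boundary $\{q=0\}$.

- **Elliptic:** $\Gamma$ is semidefinite and $b\in{\rm range}(\Gamma)$. This includes cylinders and empty boundaries. Set
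$$\nu=0,\qquad \kappa=\min\{|{\rm Im}\,z|:z\in\mathbb C^d,\ p_*(z)=0\}.$$
- **Parabolic:** $\Gamma$ is semidefinite and $b\notin{\rm range}(\Gamma)$. Set
$$\nu=\tfrac14,\qquad (\pi/\kappa)^2=8\|\Gamma\|_{\rm op}\max\{b^Tu:\Gamma u=0,\ Q(u)=1\}.$$
- **Hyperbolic:** $\Gamma$ is indefinite. Set
$$\nu=\tfrac12,\qquad \pi/\kappa=\max\{2|\Gamma u|:u^T\Gamma u=0,\ Q(u)=1\}.$$

Roughly, the zeros of $p_*$ above $\{Q\le\lambda\}$ come down to the height $\kappa\lambda^{-\nu}$. The critical exponent is $a_*=1/(1+\nu)$, which equals $1$, $4/5$ and $2/3$ in the three cases.

**Theorem 1 (Two components).** *Assume (A1–2), $K=2$ and $\Sigma_1\ne\Sigma_2$. The auxiliary sample is worth $N_n$, given as follows.*

*(i) If $a>a_*$, then*
$$
N_n=n\exp\Big\{-(1+o(1))\,\frac{1+\nu}{\nu}\,(2\nu\kappa)^{a_*}\Big(\frac{\log n}{2\tau}\Big)^{a_*/a}\Big\}.
$$

*(ii) If $a=a_*$, then $N_n=n^{\gamma+o(1)}$, where*
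$$
\gamma=\sup_{0\le t<1}\big\{t-2\kappa(1-t)^{-\nu}(t/2\tau)^{1+\nu}\big\}<1.
$$

*(iii) If $a<a_*$, then $N_n=n^{o(1)}$. In the parabolic and hyperbolic cases,*
$$
\log N_n=(1+o(1))\,2(1-a)\tau\Big(\frac{a\tau}{\kappa}(\log n)^{\nu}\Big)^{a/(1-a)}.
$$

*In each case, the FL estimator satisfies $\|\hat q-q_\theta\|^2\le1/N_n$ for a sequence $N_n$ of the stated form. This holds with probability tending to one, uniformly over $\theta\in\Theta_n$, (A1) and $0\le n_0\le n_1$.*

In case (i), the logit is estimated at the rate $n^{-1/2+o(1)}$ even without target data. The lower bounds compare a biased auxiliary sample with an unbiased one. They therefore measure the price of not knowing that the bias is absent.

**Example (A univariate mixture).** Every univariate mixture with two unequal variances is elliptic. For $0.4N(0,1)+0.6N(3,2)$, the target simulated in [2], we have $q(x)\approx(x+3)^2/4-4.441$ and $\kappa\approx1.41$. For analytic odds, case (ii) gives $\gamma=(1-\kappa/\tau)_+$. For $a<1$ there is no polynomial gain. Thus the nearly full gain in Theorem 1 needs $d\ge2$.

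## 4. Mixtures with many components

### 4.1. Nearly full gain or no gain

Consider two conditions on the covariances at $\theta_*$, each up to relabeling.

- **(E)** The matrix $\Sigma_1-\Sigma_k$ is positive definite for all $k\ge2$.
- **(H)** For some $u$, the numbers $s_k=\frac12u^T\Sigma_k^{-1}u$ satisfy $1=s_1=s_2<s_3<\dots<s_K$, and $\Sigma_1^{-1}u\ne\Sigma_2^{-1}u$.

Under (E), one component has the heaviest tail in every direction. Under (H), the heaviest tail changes hands in the direction $u$.

**Theorem 2 (General mixtures).** *Assume (A1–2) and $K\ge2$.*

*(a) For Lebesgue-almost every $(\Sigma_1,\dots,\Sigma_K)$, exactly one of (E) and (H) holds.*

*(b) Under (H) with $a>2/3$, the auxiliary sample is worth at least $N_n=n\exp\{-C(\log n)^{2/(3a)}\}$. The FL estimator attains the squared error $1/N_n$ in the sense of Theorem 1.*

*(c) Under (E) with $a<1$, the auxiliary distribution does not identify the logits, and $\mathcal E_n^2\asymp\min\{r_n^2,1/n_0\}$. This rate is attained without the auxiliary sample.*

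*(d) For every mixture, the auxiliary sample is worth at most*
$$
\begin{cases}
n\exp\{-c(\log n)^{2/(3a)}\}, & a>2/3,\\
n^{1-c}, & a=2/3,\\
\exp\{C(\log n)^{a/(2-2a)}\}, & a<2/3.
\end{cases}
$$

One crossing of tails thus gives a nearly full gain for all the logits, including those of components that never dominate in the tails. Part (d) shows that the power of $\log n$ in (b) is optimal. It also rules out a polynomial gain over any class of functions $h$ defined by bounding finitely many derivatives, since such a class contains a ball (A1) with $a=1/2$.

**Remark (Larger parameter spaces).** Suppose $\Theta$ is any compact neighborhood of $\theta_*$ on which the weights are positive and the covariances positive definite. If $n_0$ exceeds a sufficiently large power of $\log n$, the bounds for $\hat q$ still hold after relabeling. Indeed, Lemma 4 and the identifiability of Gaussian mixtures [13] make $\hat\theta$ consistent, and the rest of the proof is unchanged.

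### 4.2. Failure of the gain for individual components

The quadratic parts of the logits are the differences $\frac12(\Sigma_1^{-1}-\Sigma_k^{-1})$. The covariances themselves behave differently.

**Proposition 3.** *Assume (A1–2) and $K\ge1$. If the estimand in $\mathcal E_n$ is replaced by any one $\Sigma_k$, the auxiliary sample is worth at most $\exp(C\sqrt{\log n})$.*

## 5. Discussion

The factorization $p_\theta=\phi_{\theta,1}\sum_ke^{q_{\theta,k}}$ shows how the two samples share the work. Under (H) with $a>2/3$, the auxiliary sample determines the second factor at a nearly parametric rate. This leaves one Gaussian factor for the target sample, whatever the number of components.

The results are local and asymptotic, and the smoothness class is known. The nearly full gain uses observations in the tails, so it depends on the Gaussian form of the target there. We do not address computation or finite-sample performance. Sharp constants for $K\ge3$, and for two components with equal covariances, are not obtained here.

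## Appendix A. Proofs

Throughout, $m=\log n$ and $n$ is large. Constants may depend on $\theta_*,a,\tau,B$, and on $\eta$ when it appears, but not on $r_0$. We write $\phi_k,q_k$ for the values at $\theta_*$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Put $T(v)=(v/2\tau)^{1/a}$, so that $2W(T(v))=v$.

Since $W$ is subadditive, $\|fg\|_W\le\|f\|_W\|g\|_W$. Also $\|f\|_\infty\le\|f\|_W$. Complex points are written $z=x+iy$. A quadratic $q$ with matrix $\Gamma$ satisfies
$$
q(z)=q(x)-y^T\Gamma y+i\,\nabla q(x)^Ty. \tag{1}
$$

### A.1. Lemmas for the upper bounds

We first note that $\mathcal E_n^2\le C/n_0$. Distinct Gaussian densities are linearly independent over the polynomials, so the Fisher information at $\theta_*$ is nonsingular. The mean under $p_\theta$ of the score at $\theta_*$ is therefore bi-Lipschitz in $\theta$ near $\theta_*$. Matching it to its target-sample average gives the claim, by Chebyshev's inequality. For the upper bounds, it thus suffices to prove the statements about $\hat q$.

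**Lemma 4.** *With probability tending to one, uniformly in the true parameters,*
$$
n_0H^2(p_{\hat\theta},p_\theta)+n_1H^2(g_{\hat\theta,\hat\beta,\hat h},g_{\theta,\beta,h})\le m^C.
$$

*Proof.* Discard the frequencies of $h$ above $T=T(8m)$, and expand $e^{i\xi^Tx}$ to degree $\lceil10m(T+1)\rceil$. On $\{|x|\le m\}$, this approximates $h$ within $Cn^{-4}$ from a space of dimension $m^C$. Hence the parameter set has an $n^{-2}$-net of size $\exp(m^C)$, where $h$ is measured in the supremum norm on that ball.

Every density in the model has mass at most $e^{-cm^2}$ outside the ball. So with probability tending to one, all observations lie inside it. The net point nearest to the estimator then has likelihood ratio at least $e^{-2}$ against the truth. Its two densities are within $n^{-1/2}$ of the fitted ones in Hellinger distance.

For a fixed net point, let $\Delta$ be the weighted sum of squared Hellinger distances from the truth, as in the statement. Markov's inequality for the square root of the likelihood ratio bounds the probability of a ratio at least $e^{-2}$ by $e^{1-\Delta/2}$. A union bound finishes the proof. ∎

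The next lemma shows that two mixtures with close auxiliary densities nearly share their low zeros.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$, let $g=g_{\theta,\beta,h}$ and $g'=g_{\theta',\beta',h'}$ satisfy (A1), and let $H(g,g')\le\epsilon$. Suppose $p_\theta(z)=0$, $0<\rho\le1$, and*
$$
|y|\le\Lambda\rho,\qquad \rho^2|x|\le\Lambda,\qquad q_{\theta',k}(x)\le\Lambda,\qquad \rho|\nabla q_{\theta',k}(x)|\le\Lambda\quad\text{for all }k.
$$
*There is $C=C(\Lambda)$ such that, if $T\ge1$ and*
$$
\epsilon^2e^{2W(T)}\le\rho^de^{-C(1+|x|)}\phi_{\theta,1}(x), \tag{2}
$$
*then*
$$
\Big|\sum_ke^{q_{\theta',k}(z)}\Big|\le\exp\big\{T|y|-W(T)+C\sqrt{W(T)}\big\}.
$$

*Proof.* Put $P=ge^{-h}$ and $P'=g'e^{-h'}$. Each is a positive sum of $K$ Gaussian functions, so it is entire. Let $P_1'$ be the first summand of $P'$.

The function $R=e^{h-h'}$ has $\|R\|_W\le e^{2B}$. Its part $R_T$ with frequencies $|\xi|\le T$ is entire, and $\|R-R_T\|_\infty\le Ce^{-W(T)}$. Therefore $F=P'-PR_T$ is entire, and $F(z)=P'(z)$.

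**A Gaussian window.** Let $\zeta=\nabla\log P_1'(x)$, so that $|\zeta|\le C(1+|x|)$. Define
$$
\chi(u)=\exp\{-\zeta^T(u-x)-(u-x)^T(u-x)/\rho^2\},\qquad J=\int P\chi,\qquad J'=\int P'\chi.
$$
By log-concavity, the $k$th summand of $P'(u)$ is at most
$$
P_1'(x)\exp\{q_{\theta',k}(x)+(\zeta+\nabla q_{\theta',k}(x))^T(u-x)\}.
$$
Integrating against $\chi$, and then using (1), gives
$$
J'\le C\rho^dP_1'(x)\le C\rho^d|P_1'(z)\chi(z)|. \tag{3}
$$

**Smallness on the real space.** We have $\|\chi\|_\infty=e^{\rho^2|\zeta|^2/4}\le e^{C(1+|x|)}$. Integration over $|u-x|\le\rho$ gives $J\ge\rho^de^{-C(1+|x|)}\phi_{\theta,1}(x)$. Since $P'-PR=(g'-g)e^{-h'}$, the Cauchy–Schwarz inequality yields
$$
\int|P'-PR|\chi\le C\big(\epsilon\sqrt{J\|\chi\|_\infty}+\epsilon^2\|\chi\|_\infty\big)\le\tfrac12e^{-2B}e^{-W(T)}J,
$$
provided the constant in (2) is large enough. As $R\ge e^{-2B}$, it follows that $J\le CJ'$. Consequently $\|F\chi\|_1\le Ce^{-W(T)}J'$.

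**Continuation to $z$.** Each summand of $P\chi$ and $P'\chi$ is a positive multiple of a Gaussian density with covariance at least $c\rho^2I$. Multiplication by $R_T$ shifts frequencies by at most $T$. Hence
$$
|\widehat{F\chi}(\xi)|\le CJ'\min\big\{e^{-W(T)},\ e^{-c\rho^2(|\xi|-T)_+^2}\big\}.
$$
Fourier inversion holds at complex points, because both sides are entire. Split the integral at $|\xi|=T+\rho^{-1}\sqrt{2W(T)/c}$. Using $|y|\le\Lambda\rho$, we get
$$
|F(z)\chi(z)|\le\int e^{|\xi||y|}|\widehat{F\chi}(\xi)|\,d\xi\le CJ'\rho^{-d}T^de^{T|y|-W(T)+C\sqrt{W(T)}}.
$$
Now divide by $|P_1'(z)\chi(z)|$, apply (3), and absorb $CT^d$ into the exponential. ∎

**Lemma 6.** *In (a) and (b), assume the setting of Theorem 1 and fix $0<\eta\le1$.*

*(a) For fixed $C$, the supremum of $|\nabla q|$ over $\{|q|\le C,\ Q\le\lambda\}$ is bounded if $\nu=0$. If $\nu>0$, it is at most $(1+o(1))\pi\lambda^\nu/\kappa$ as $\lambda\to\infty$.*

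*(b) There are $\lambda_0\ge2$ and $C$ with the following property. For every $\theta\in\Theta_n$, $\lambda\in[\lambda_0,m]$ and quadratic $D$ with $\|D\|=1$, the function $p_\theta$ has a zero $z$ with*
$$
Q(x)\le\lambda,\qquad |y|\le(1+\eta)\kappa\lambda^{-\nu},\qquad |q(x)|\le C,\qquad |D(z)|\ge\lambda^{-C}.
$$
*If $\nu=0$, then $\lambda_0$ does not depend on $\eta$.*

*(c) For general $K$ under (H), statement (b) holds with $q=q_2$ and with its first two inequalities replaced by $|x-\sqrt\lambda u|\le C$ and $|y|\le C\lambda^{-1/2}$.*

*Proof.* **The real boundary.** In the elliptic case, $q(x)=(x-x_c)^T\Gamma(x-x_c)+q(x_c)$ for some real $x_c$. The set $\{|q|\le C\}$ is compact modulo $\ker\Gamma$, which proves (a). Together with (1), this also shows that the minimum defining $\kappa$ is attained and positive.

In the hyperbolic case, let $x$ range over the set in (a). Every limit point $u$ of $x/\sqrt\lambda$ has $u^T\Gamma u=0$ and $Q(u)\le1$, which proves (a). Conversely, suppose $u^T\Gamma u=0$ and $\Gamma u\ne0$. Then $q(\sqrt\lambda u)=O(\sqrt\lambda)$, while the slope of $q$ in the direction $\Gamma u$ has exact order $\sqrt\lambda$. So $q$ vanishes within a bounded distance of $\sqrt\lambda u$.

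In the parabolic case, replace $q$ by $-q$ if necessary so that $\Gamma\succeq0$. Let $b_*$ be the maximum in the definition of $\kappa$. On the set in (a), $x^T\Gamma x=-2b^Tx+O(1)$, so all limit points of $x/\sqrt\lambda$ lie in $\ker\Gamma$. Thus
$$
4|\Gamma x|^2\le4\|\Gamma\|_{\rm op}\,x^T\Gamma x\le(8\|\Gamma\|_{\rm op}b_*+o(1))\sqrt\lambda,
$$
which proves (a). Equality holds asymptotically at $x=-\sqrt\lambda u+te$, where $u$ attains $b_*$, $e$ is a top eigenvector of $\Gamma$, and $t$ solves $q(x)=0$.

For $\nu>0$, we have therefore found real points with $q(x)=0$, $Q(x)\sim\lambda$ and $|\nabla q(x)|\sim\pi\lambda^\nu/\kappa$. Along the unit normal $e$, the equation $q(x+te)=\pi i$ has a root $t=(1+o(1))\pi i/|\nabla q(x)|$.

**A set on which no quadratic vanishes.** If $\nu>0$, set $j=1$. If $\nu=0$, choose the odd integer $j$ so that $q=j\pi i$ at a zero attaining $\kappa$. Define
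$$
\mathcal Z_\lambda=\{z:\ q(z)=j\pi i,\ Q(x)<\lambda-1,\ |y|<(1+\eta/2)\kappa\lambda^{-\nu}\}.
$$
For (c), take $j=1$ and use the constraints $|x-\sqrt\lambda u|<C$ and $|y|<C\lambda^{-1/2}$ instead. In that case $\Gamma$ is indefinite. For large $\lambda$, the preceding step shows that $\mathcal Z_\lambda$ is a nonempty open subset of the complex quadric $\{q=j\pi i\}$.

By (1), $\nabla q$ does not vanish on this quadric. So the quadric is irreducible or consists of two distinct parallel hyperplanes. The latter occurs only in the elliptic case. There, $z\mapsto2x_c-z$ swaps the hyperplanes and preserves $|y|$, so $\mathcal Z_\lambda$ meets both for all $\lambda\ge\lambda_0$, with $\lambda_0$ independent of $\eta$.

A quadratic vanishing on $\mathcal Z_\lambda$ therefore vanishes on the whole quadric, and is a constant multiple of $q-j\pi i$. Its coefficients are real, so it is zero. Hence
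$$
\omega(\lambda)=\min_{\|D\|=1}\ \sup_{\mathcal Z_\lambda}|D|>0.
$$
If $\nu=0$, then $\omega$ is nondecreasing. In the other cases, $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument [1, Proposition 2.6.1], and we apply this to $1/\omega$. In all cases, $\omega(\lambda)\ge\lambda^{-C}$ for $\lambda\ge\lambda_0$.

**Passing to $p_\theta$.** Choose $z\in\mathcal Z_\lambda$ with $|D(z)|\ge\omega(\lambda)/2$. By (1), $|q(x)|\le C$ and $c\le|\nabla q(z)|\le C\sqrt\lambda$. Put $e=\overline{\nabla q(z)}/|\nabla q(z)|$ and take $C_1$ large. The function $t\mapsto1+e^{q(z+te)}$ vanishes at $0$ and has modulus at least $c\lambda^{-C_1}$ on $|t|=\lambda^{-C_1}$.

On this circle, it differs from $p_\theta/\phi_{\theta,1}$ by at most $C\lambda r_n$. In (c), the components $k\ge3$ add at most $e^{-c\lambda}$, which is negligible after enlarging $\lambda_0$. Since $r_n$ is smaller than every power of $1/m$, Rouché's theorem gives a zero of $p_\theta$ within $\lambda^{-C_1}$ of $z$. For large $C_1$, this zero has all the required properties. ∎

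### A.2. A lemma for the lower bounds

Fix quadratics $D_1,\dots,D_K$ of norm at most one. For small $\delta$, define $\theta_\delta$ and $f$ by
$$
p_{\theta_\delta}\propto\sum_k\phi_ke^{\delta D_k}=p_*e^{f}.
$$
Then $|\theta_\delta-\theta_*|\le C\delta$, and the $k$th logit changes by $\delta(D_k-D_1)$. On $\mathbb R^d$,
$$
|f(x)|\le C\delta(1+|x|^2),\qquad |\nabla f(x)|\le C(1+|x|). \tag{4}
$$

Let $U_\lambda$ be the set of points within distance $2m^{1/4}$ of $\{p_*\ge e^{-\lambda}\}$. Call a nonincreasing function $Y:[0,m]\to[1/m,C]$ *admissible* if, for some $c>0$ independent of $n$ and $\lambda$,
$$
|p_*(z)|\ge c\sum_k|\phi_k(z)|\qquad\text{whenever }x\in U_\lambda,\ |y|\le Y(\lambda). \tag{5}
$$
If $\delta m\to0$, then $f=\log\{1+\sum_k(e^{\delta D_k}-1)\phi_k/p_*\}$ is holomorphic near these points and satisfies $|f|\le C\delta m$ on them. When $D_1=\dots=D_K$, this holds without (5), and we then drop that requirement.

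**Lemma 7.** *Let $Y$ be admissible. For a large constant $C_1$ and a small constant $c_1$, put*
$$
S=\sup_{0\le v\le m}\{v-2Y(m-v)T(v)\},\qquad \log N=S+C_1\big(\sqrt m\,Y(0)^2+m^{a/(4-2a)}\big),
$$
*and $\delta=c_1(n_0+N)^{-1/2}$. Then $\theta_\delta\in\Theta_n$. Moreover, there is an $h$ satisfying (A1) for which the laws of the data under $(\theta_*,0,0)$ and $(\theta_\delta,0,h)$ are within total variation distance $1/4$.*

*In particular, if $K\ge2$ and (5) holds, the auxiliary sample is worth at most $N$.*

*Proof.* Since $S\ge0$, we have $\delta=o(r_n)$, so $\theta_\delta\in\Theta_n$. We cancel $f$ by a low-pass filter whose cutoff depends on the location.

**Local pieces.** Put $L=(d+4)\sqrt m$ and $\psi_u(x)=(2L/\pi)^{d/4}e^{-L|x-u|^2}$, so that $\int\psi_u(x)^2du=1$. The Fourier transform of $\psi_u$ is Gaussian, and Young's inequality gives
$$
\|\psi_u\|_W\le\exp(CL^{a/(2-a)})\le\exp(Cm^{a/(4-2a)}).
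$$
Let $\mathbb B_u$ be the ball of radius $m^{1/4}$ around $u$, and define
$$
\lambda_u=\big(-\log\max_{\mathbb B_u}p_*\big)_+,\qquad \mathcal U=\{u:\lambda_u\le m\}\subset\{|u|\le C\sqrt m\}.
$$
For $u\in\mathcal U$, put $Y_u=Y(\lambda_u)$ and $T_u=T(m-\lambda_u)$. Since $Y$ is nonincreasing,
$$
W(t)-Y_ut\le S/2\qquad\text{for }0\le t\le T_u. \tag{6}
$$
Let $G_u=f\psi_u\mathbf 1_{\mathbb B_u}$, and let $k_u$ be its part with frequencies $|\xi|\le T_u$. We choose the real function
$$
h=-\int_{\mathcal U}\psi_uk_u\,du.
$$

**The norm of $h$.** Note that $\mathbb B_u\subset U_{\lambda_u}$. On each chord of $\mathbb B_u$ parallel to $\xi$, shift the contour in $\widehat G_u(\xi)=\int e^{-i\xi^Tx}G_u(x)dx$ by $-iY_u\xi/|\xi|$. At the ends of the chord, $e^{-L|x-u|^2}=n^{-d-4}$. Thus, with $\delta'=\delta e^{LY(0)^2}$,
$$
|\widehat G_u(\xi)|\le\delta'm^C\big(e^{-Y_u|\xi|}+n^{-d-4}\big). \tag{7}
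$$
By (6) and $e^{W(T_u)}\le\sqrt n$, we get $\|k_u\|_W\le\delta'm^Ce^{S/2}$. Submultiplicativity now gives $\|h\|_W\to0$ when $C_1$ is large.

**The residual.** By (4), $\|\nabla(f\psi_u)\|_2\le m^C$ and $\|f\psi_u-G_u\|_2\le1/n$. The frequencies $|\xi|>n$ of $G_u$ therefore have $L^2$ norm at most $m^C/n$. Using (7) on $T_u<|\xi|\le n$ gives
$$
\|G_u-k_u\|_2\le m^C\big(\delta'e^{-Y_uT_u}+1/n\big).
$$
Also $\sup\psi_u\sqrt{p_*}\le m^Ce^{-\lambda_u/2}$, and $e^{-\lambda_u/2}=n^{-1/2}e^{W(T_u)}\le1$. By (6),
$$
\int_{\mathcal U}\|\psi_u(G_u-k_u)\|_{L^2(p_*)}\,du\le m^C\big(\delta'e^{S/2}n^{-1/2}+1/n\big)=o(n^{-1/2}).
$$
It remains to bound $f-\int_{\mathcal U}\psi_uG_u\,du$. Where $p_*(x)\ge1/n$, all centers within $m^{1/4}$ of $x$ belong to $\mathcal U$, so its modulus is at most $|f|/n$. Elsewhere its modulus is at most $|f|$, and $\int_{\{p_*<1/n\}}f^2p_*\le\delta^2m^C/n$. Hence
$$
\|f+h\|_{L^2(p_*)}=o(n^{-1/2}).
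$$

**Testing.** We have $g_{\theta_\delta,0,h}\propto p_*e^{f+h}$. The exponent is bounded on $\{|x|\le m\}$, and by (4) the complement contributes at most $e^{-cm^2}$. Normalization at most doubles an $L^2$ distance from a unit vector. Therefore $nH^2(g_{\theta_\delta,0,h},p_*)\to0$.

By (4), $n_0H^2(p_{\theta_\delta},p_*)\le Cc_1^2$. Squared Hellinger distance is subadditive over independent observations, which gives the total variation bound.

Finally, take $D_2=1$ and all other $D_k=0$. An estimator accurate to less than $\delta/2$ would distinguish the two laws, so $\mathcal E_n\ge\delta/2$. ∎

### A.3. Proof of Theorem 1

We use two elementary identities, valid for $\nu>0$ and for $a<1$ respectively:
$$
\min_{\lambda>0}\{\lambda+2\kappa T\lambda^{-\nu}\}=\frac{1+\nu}{\nu}(2\nu\kappa T)^{a_*}, \tag{8}
$$
$$
\max_{v\ge0}\{v-2YT(v)\}=2(1-a)\tau(a\tau/Y)^{a/(1-a)}. \tag{9}
$$

**Upper bound.** Work on the event in Lemma 4. Write $\hat q-q_\theta=\delta D$ with $\|D\|=1$, so that $\delta\le Cr_0$. Choose $c_0$, independent of $\eta$, so that $\delta\lambda\le c_0$ implies $|\delta D(z)|\le1$ at the zero given by Lemma 6(b). Since $e^{q_\theta(z)}=-1$,
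$$
|1+e^{\hat q(z)}|=|1-e^{\delta D(z)}|\ge\tfrac14\delta\lambda^{-C}.
$$
Apply Lemma 5 with $\theta'=\hat\theta$ and $\rho=\lambda^{-\nu}$, taking $\lambda=\lambda_0$ if $\nu=0$. Its geometric conditions follow from Lemma 6 and $(\delta+r_n)\lambda\le C$. Moreover, $\phi_{\theta,1}(x)\ge e^{-\lambda-C\sqrt\lambda}$. We obtain
$$
\log\delta^2\le-v+2(1+\eta)\kappa\lambda^{-\nu}T(v)+C(\sqrt v+\log\lambda) \tag{10}
$$
whenever
$$
\lambda_0\le\lambda\le c_0/\delta,\qquad T(v)\ge1,\qquad v+\lambda+C(\sqrt\lambda+\log m)\le m. \tag{11}
$$

The restriction $\lambda\le c_0/\delta$ is automatic. For $\nu=0$, it holds because $r_0$ is small. For $\nu>0$, suppose that $\delta m>c_0$. Take $\eta=1$, $\lambda=c_0/(2\delta)<m/2$ and $v=2\tau\lambda^{a\nu}$. Then (11) holds, and (10) gives $\lambda^{a\nu}\le C\log\lambda$. This is impossible for small $r_0$, because $\lambda\ge c/r_0$. Hence $\delta m\le c_0$.

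It remains to choose $\lambda$ and $v$.

- In case (i), take the minimizer $\lambda$ of (8) with $T=T(m)$, and the largest $v$ allowed by (11). The error terms are $O(\sqrt m)=o(m^{a_*/a})$.
- In case (ii), take $v=tm$ with $0<t<1$. If $\nu>0$, take $\lambda=(1-t)m-C'\sqrt m$ with $C'$ large. The value $t=0$ corresponds to the trivial bound $\delta\le1$.
- In case (iii) with $\nu>0$, take $\lambda=(1-\eta)m$ for small $\eta$, and the maximizer $v$ of (9) with $Y=\kappa m^{-\nu}$. This $v$ has order $m^{\nu a/(1-a)}=o(m)$, so (11) holds. If $\nu=0$, use $\delta\le1$.

Letting $\eta\to0$ slowly gives the stated bounds for $\hat q$.

**Lower bound.** Fix $0<\eta<1$ and put $\kappa'=(1-\eta)\kappa$. For $K=2$, condition (5) holds whenever $q(z)$ stays a fixed distance from $\pi i(2\mathbb Z+1)$.

Suppose first that $\nu=0$. Then $Y\equiv\kappa'$ is admissible. Indeed, $|{\rm Re}\,q(z)|\ge1$ when $|q(x)|$ is large. The remaining part of the tube is compact modulo $\ker\Gamma$ and contains no zero. Here $S=(1-\kappa'/\tau)_+m$ for $a=1$, and $S=O(1)$ for $a<1$. Lemma 7 gives $\log N=S+O(\sqrt m)$, as required.

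Now let $\nu>0$. We claim that
$$
Y(\lambda)=\kappa'\max(\lambda,m^{3/5})^{-\nu} \tag{12}
$$
is admissible. It suffices to consider $\lambda\ge m^{3/5}$. Since $|\nabla\log p_*(x)|\le C(1+|x|)$ and $m^{1/4}=o(\sqrt\lambda)$, we have $p_*\ge e^{-(1+o(1))\lambda}$ on $U_\lambda$.

Let $x\in U_\lambda$ and $|y|\le Y(\lambda)$. If $|q(x)|>1$, then $|{\rm Re}\,q(z)|\ge1/2$ by (1). Otherwise $\phi_1(x)\asymp p_*(x)$, so $Q(x)\le(1+o(1))\lambda$. Lemma 6(a) then gives $|{\rm Im}\,q(z)|\le(1-\eta/2)\pi$. This proves the claim.

We now apply Lemma 7. In cases (i) and (ii), it gives $\log N=S+O(\sqrt m)$.

- In case (i), the values $v\le(1-\eta)m$ contribute at most $(1-\eta)m$ to $S$. The other values contribute at most
$$
m+m^{3/5}-\min_{\lambda>0}\{\lambda+2\kappa'(1-\eta)^{1/a}T(m)\lambda^{-\nu}\}.
$$
Apply (8), noting that $m^{3/5}=o(m^{a_*/a})$.
- In case (ii), the values $v>m-m^{3/5}$ contribute negative numbers. Substituting $v=tm$ for the others gives $S\le\gamma(\kappa')m$, where $\gamma(\kappa')$ is $\gamma$ with $\kappa'$ in place of $\kappa$. This function is convex on $(0,\infty)$, hence continuous.
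- In case (iii), use the smaller admissible function $Y\equiv\kappa'm^{-\nu}$, and bound $S$ by (9). The remaining terms are negligible, because $\sqrt m\,Y^2=O(1)$ and $a/(4-2a)<\nu a/(1-a)$.

Letting $\eta\to0$ slowly completes the proof. ∎

### A.4. Proof of Theorem 2

Relabeling changes the loss by at most a factor of two, so we may use the labels in (E) or (H).

**Part (a).** The two conditions exclude each other. For $d=1$, distinct variances give (E). Let $d\ge2$. Outside a null set, the forms $u^T(\Sigma_j^{-1}-\Sigma_k^{-1})u$, $j<k$, are nonsingular and pairwise coprime.

Let $V_j$ be the open set on which $j$ is the unique minimizer of $u^T\Sigma_j^{-1}u$. The union of these sets is dense. If only one is nonempty, nonsingularity gives (E).

Otherwise, remove from $\mathbb R^d$ the origin and all points where two of the forms vanish. The removed algebraic set has codimension at least two, so its complement is connected. The disjoint open sets $V_j$ cannot cover this complement. At an uncovered point, two components tie for the minimum and there is no other tie. Nonsingularity and rescaling give (H).

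**Part (b).** Work on the event in Lemma 4. Write $\hat q_k-q_{\theta,k}=\delta_kD_k$ with $\|D_k\|=1$, and let $\delta=\max_k\delta_k>0$. At a zero $z$ of $p_\theta$,
$$
\sum_ke^{\hat q_k(z)}=\sum_{k\ge2}e^{q_{\theta,k}(z)}\big(e^{\delta_kD_k(z)}-1\big). \tag{13}
$$
Suppose $\delta\lambda\le c_0$, with $c_0$ small. At the zeros in Lemma 6(c), the $k$th term has modulus at most $\delta_ke^{-(s_k-1)\lambda+C\sqrt\lambda}$. For any one prescribed $k$, that lemma supplies a zero where the modulus is at least $\delta_ke^{-(s_k-1)\lambda-C\sqrt\lambda}$.

The affine functions $\lambda\mapsto\log\delta_k-(s_k-1)\lambda$, for $k\ge2$ with $\delta_k>0$, have distinct slopes. They have at most $K^2$ crossing points. So every interval $[\ell/2,\ell]$ contains a $\lambda$ at distance at least $c\ell$ from all crossings. There, the largest function exceeds the others by $c\ell$. Choose the zero for that index. For large $\ell$, the sum (13) then has modulus at least $\delta e^{-C\ell}$.

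Lemma 5 with $\rho=\lambda^{-1/2}$ and $T=\ell^{3/2}$ now gives
$$
\delta\le\exp(-\tau\ell^{3a/2}+C\ell), \tag{14}
$$
provided that $C\le\ell\le c_0/\delta$ and $2\tau\ell^{3a/2}+C(\ell+\log m)\le m$. Let $\ell_n\asymp m^{2/(3a)}$ give equality in the last condition.

If $\delta\ell_n>c_0$, take $\ell=c_0/\delta\ge c/r_0$. Since $3a/2>1$, this contradicts (14) for small $r_0$. Hence we may take $\ell=\ell_n$, which gives $\delta^2\le n^{-1}e^{C\ell_n}$.

**Part (c).** Under (E), there is $Y>0$ such that (5) holds on the whole tube $|y|\le Y$. For large $|x|$ the first component dominates, and for bounded $x$ we use continuity. On this tube, $|\phi_2/p_*|\le Ce^{-c|x|^2}$.

Take $D_2=1$ and all other $D_k=0$ in Section A.2. For small $\delta$, the function $f=\log\{1+(e^\delta-1)\phi_2/p_*\}$ is holomorphic on the tube and bounded by $C\delta e^{-c|x|^2}$. A contour shift gives $|\hat f(\xi)|\le C\delta e^{-Y|\xi|}$. Since $a<1$, it follows that $\|f\|_W\le C\delta$.

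Thus $h=-f$ satisfies (A1), and $g_{\theta_\delta,0,h}=p_*$ exactly. The testing argument of Lemma 7 with $\delta=c\min\{r_n,n_0^{-1/2}\}$ gives the lower bound. The upper bound is attained by the target-only estimator or by the constant $q_{\theta_*}$.

**Part (d).** Take (12) with $\nu=1/2$ and a small constant $\kappa'$. On $U_\lambda$ we have $|x|\le C\max(\lambda,m^{3/5})^{1/2}$. By (1), $|{\rm Im}\,q_k(z)|\le1$ for all $k$ when $|y|\le Y(\lambda)$. Hence (5) holds with $c=\cos1$. The three lower-bound calculations in Section A.3 now apply unchanged. ∎

### A.5. Proof of Proposition 3

Take $D_1=\dots=D_K=x_1^2$ in Section A.2. Each $\Sigma_k$ then changes by an amount of exact order $\delta$. The function $Y\equiv\tau$ is admissible, and $S\le2\tau\sup_{t\ge0}(t^a-t)\le2\tau$. Lemma 7 applies with $\log N=O(\sqrt m)$, and its two-point argument gives the claim. ∎
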